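\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tX}{\widetilde{\mathcal{X}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\hadam}{\boxdot}
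\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Minimax Error Bounds for Weighted Tensor Completion\\ with General Sampling Patterns and Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted tensor completion asks for an estimate of a bounded low-rank tensor from noisy entries on a fixed sampling pattern, with the error measured in a weighted Frobenius norm. Chao, Huang and Needell bounded the error of a weighted HOSVD for rank-one weights. Their lower bound concerns random patterns, and for order $n$ and side length $d$ it differs from their upper bound by a factor of about $d^{(n-1)/2}$. We determine the minimax risk for every pattern, every order, every noise level and every nonnegative weight tensor, up to a factor that depends only on the order and on the Tucker ranks of the signal and the weights. The answer is an explicit formula in the numbers of observed entries in slices of boxes. We also give one estimator that serves all weights at once, whatever their rank. At fixed order and signal rank, its risk is at most $O(\log^2d)$ times the minimax risk at twice the rank. Among weights of bounded rank, the worst-case price of not knowing the weights is of order exactly $\log d$. The results are statistical: our estimators do not run in polynomial time.
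\end{abstract}

\section{Introduction}

The observed entries of a data tensor are seldom a uniform random sample. Some regions are well covered and others are hardly seen, so it is natural to measure the error of a completion with weights. Foucart et al.\ \cite{FNPPW} developed this approach for matrices, and Chao, Huang and Needell \cite{CHN} carried it over to tensors.

Let $\T\in\R^{d_1\times\cdots\times d_n}$ have Tucker rank at most $r$ in each mode and entries bounded by $\beta$. It is observed on a fixed set $\Omega$, with independent $\mathcal N(0,\sigma^2)$ noise. Put $d=\max_kd_k$. For a positive rank-one weight tensor $\W$, the main theorem of \cite{CHN} (Theorem 3.2 there) shows that a weighted Higher Order Singular Value Decomposition (HOSVD) satisfies, with high probability,
\begin{equation}\label{eq:CHN}
\big\|\W^{(1/2)}\hadam(\T-\hT)\big\|_F\lesssim \beta r\sum_{k=1}^n\lambda_k+\sigma\sqrt{rn\log d}\,\sum_{k=1}^n\mu_k .
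\end{equation}
Here $\lambda_k$ is the spectral norm of the mode-$k$ unfolding of $\W^{(1/2)}-\W^{(-1/2)}\hadam\one_\Omega$, and $\mu_k^2$ is the largest row or column sum of the same unfolding of $\W^{(-1)}\hadam\one_\Omega$. Suppose that $\Omega$ is drawn with entry probabilities $\W$, and that $n$ and $r$ are fixed. Then their bound is $(\beta+\sigma)d^{(n-1)/2}$ up to logarithms, while their lower bound is at most of order $\sigma$ \cite[Theorem 3.4]{CHN}. No lower bound is given there for a general pattern.

\medskip
{\bf Main questions.} What is the smallest weighted error that can be guaranteed for a given pattern and given weights? Must the weights have rank one? And must they be chosen before the estimate is formed?

\subsection{Contributions}

We answer the first question with an explicit quantity $\Psi(\Omega,\W)$, defined in \eqref{eq:Psi}. Theorem \ref{thm:main} shows that the minimax squared error lies between $\Psi/7$ and $C\Psi$, where $C$ depends only on $n$, $r$ and the Tucker rank of $\W$. There is no logarithmic factor, no condition on $\Omega$, and no lower bound on the positive entries of $\W$.

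For rank-one weights, one consequence is that the right side of \eqref{eq:CHN} can be replaced by $C(\beta\lambda+\sigma\sqrt d)$, where $\lambda\le\min_k\lambda_k$ is a tensor spectral norm (Corollary \ref{cor:spectral}). For the random patterns studied in \cite{CHN}, the upper bound becomes $C(\beta+\sigma)\sqrt d$. This is sharp for flat weights bounded by $1/2$ (Corollary \ref{cor:random}).

Theorem \ref{thm:all} addresses the other two questions. It gives one estimator, defined without reference to the weights, that is nearly optimal for all nonnegative weight tensors at once. Proposition \ref{prop:log} shows that a logarithmic loss is unavoidable as soon as the weights are unknown or have unbounded rank.

Weighted HOSVD runs in polynomial time and our estimators do not. We therefore determine what is statistically possible, and we do not improve the known polynomial-time guarantees. Remark \ref{rem:time} explains why no efficient method is expected to attain $\Psi$ for tensors.

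\subsection{Organization}

Section \ref{sec:background} discusses earlier work and sets up the problem. Section \ref{sec:results} states the results. They are proved in Appendices \ref{app:main}, \ref{app:all} and \ref{app:cor}.

\section{Related Work, Background, and Problem Statement}\label{sec:background}

\subsection{Matrix Completion}

Weighted guarantees for deterministic patterns go back to Heiman, Schechtman and Shraibman \cite{HSS} and to Lee and Shraibman \cite{LS}, who prove upper bounds. Foucart et al.\ \cite{FNPPW} treat noise and rank-one weights, and they prove lower bounds for particular families of patterns. Chatterjee \cite{Cha} uses graph limits to characterize the sequences of patterns that allow stable recovery of bounded low-rank matrices. His criterion is asymptotic and can hold only for dense patterns, and he asks for a non-asymptotic theory that covers sparse ones. Our results give such a theory, in every order, for a different notion of recoverability, namely small minimax risk under Gaussian noise.

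\subsection{Tensor Completion Problem}

Under random sampling, a number of entries nearly linear in $d$ is statistically sufficient at fixed rank \cite{GPY}. The polynomial-time methods of \cite{BM,XYZ} use about $d^{n/2}$ entries, and \cite{XYZ} obtains optimal rates under conditions on coherence and signal strength. For deterministic patterns, Harris and Zhu \cite{HZ} and Harris, L\'opez, Read and Zhu \cite{HLRZ} bound the unweighted error of max-quasinorm and atomic-norm minimizers through the expansion of the sampling hypergraph. These conditions, like that of \cite{CHN}, are sufficient ones. Algebraic criteria such as those of \cite{AAW} concern generic tensors without noise. We know of no earlier upper and lower bounds that match for every tensor pattern.

Our proofs use several known ideas. The quantity $\Phi$ below is a slicewise form of the modulus of continuity of Donoho and Liu \cite{DL}, and the lower bound is Assouad's method. Mixtures of likelihood ratios go back at least to Robbins \cite{Rob}. The way our mixture selects indices is inspired by the container method of Kleitman and Winston \cite{KW}. Other tools are credited where they appear.

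\subsubsection{Preliminaries and Notations}

Throughout, $n\ge2$, $d=\max_kd_k$ and $D=\sum_kd_k$. Entries are indexed by $\bi=(i_1,\dots,i_n)$. The symbols $\hadam$ and $\otimes$ denote the entrywise and outer products, and $\cU^{(\alpha)}$ is an entrywise power. A \emph{mode-$k$ fiber} is obtained by fixing all indices except the $k$-th. The \emph{slice} $\cU_{k,i}$ is the tensor of order $n-1$ obtained by fixing the $k$-th index to be $i$, and the set $\Omega_{k,i}$ is defined in the same way. Given vectors $x_1,\dots,x_n$, we write $x_{-k}=\bigotimes_{j\ne k}x_j$.

A \emph{box} is a Cartesian product of sets of indices, and $\W(B)$ is the sum of the entries of $\W$ over $B$. For $\W\ge0$ we put
\[
\|\cU\|_\W=\big\|\W^{(1/2)}\hadam\cU\big\|_F,\qquad
\langle\cU,\cG\rangle_\Omega=\sum_{\bi\in\Omega}\cU_\bi\cG_\bi,\qquad
\|\cU\|_\Omega^2=\langle\cU,\cU\rangle_\Omega .
\]
The same notation is used for slices.

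\begin{definition}[Tucker rank]
A tensor has Tucker rank at most $r$ if, for every $k$, its mode-$k$ fibers span a space of dimension at most $r$. The set of such tensors is $K_r$.
\end{definition}

The set $K_r$ is closed, contains the tensors of CP rank at most $r$, and is preserved when slices are multiplied by scalars. Moreover $K_r-K_r\subseteq K_{2r}$ and $K_r\hadam K_s\subseteq K_{rs}$.

\subsubsection{Tensor Completion Problem under Study}

We study the problem of \cite{CHN} with general weights and without a limit on running time.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
{\bf Problem:} Minimax Weighted Tensor Completion

\smallskip
{\bf Parameters:} a pattern $\Omega\subseteq[d_1]\times\cdots\times[d_n]$, a nonzero tensor $\W\ge0$, an integer $r\ge1$, and $\sigma,\beta>0$. Put $K=\{\T\in K_r:\|\T\|_\infty\le\beta\}$.

\smallskip
{\bf Data:} the entries on $\Omega$ of $\Y=\T+\Z$, where $\T\in K$ may depend on $\Omega$, and $\Z$ has independent $\mathcal N(0,\sigma^2)$ entries.

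\smallskip
{\bf Goal:} determine
\[
R_r(\Omega,\W)=\inf_{\hT}\ \sup_{\T\in K}\ \E\|\T-\hT\|_\W^2,
\]
where the infimum is over all estimators.
\end{minipage}}
\end{center}

To obtain the normalized error used in \cite{CHN}, divide the squared error by the total weight $m=\|\W^{(1/2)}\|_F^2$ and take the square root.

\section{Main Results}\label{sec:results}

\subsection{General Upper and Lower Bounds}

Define
\begin{equation}\label{eq:Psi}
\Psi(\Omega,\W)=\max_{k\in[n]}\ \max_{B}\ \sum_{i=1}^{d_k}\frac{\W_{k,i}(B)}{\beta^{-2}+\sigma^{-2}\,|\Omega_{k,i}\cap B|},
\end{equation}
where $B=\prod_{j\ne k}B_j$ ranges over the nonempty boxes in the modes other than $k$. The sum has a simple meaning. Suppose that each slice $\T_{k,i}$ is known to be constant on $B$ and zero elsewhere. Then the problem splits into $d_k$ scalar problems, and the sum is their total risk up to an absolute factor. Our main theorem says that the whole completion problem is no harder than the worst problem of this kind.

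\begin{theorem}\label{thm:main}
For all $n,r,s$ there is a constant $C=C(n,r,s)$ such that the following holds for all dimensions, all $\sigma,\beta>0$, every pattern $\Omega$ and every nonnegative $\W\in K_s$.
\begin{itemize}
\item {\bf Upper bound:} There is an estimator $\hT$ with values in $K$ such that, for each $t\ge0$, with probability at least $1-e^{-t}$ over $\Z$,
\[
\big\|\W^{(1/2)}\hadam(\T-\hT)\big\|_F^2\le C(1+t)\,\Psi(\Omega,\W)\qquad\text{for all }\T\in K.
\]
\item {\bf Lower bound:} Every estimator has expected squared error at least $\Psi(\Omega,\W)/7$ at some rank-one $\T\in K$. At some rank-one $\T\in K$, its squared error is at least $\Psi(\Omega,\W)/20$ with probability at least $1/10$.
\end{itemize}
In particular, $\Psi(\Omega,\W)/7\le R_r(\Omega,\W)\le 2C\,\Psi(\Omega,\W)$.
\end{theorem}

The setting of \cite{CHN} is $s=1$. At fixed order and ranks, the normalized error can be made to vanish along a sequence of problems if and only if $\Psi/m\to0$. As $\sigma\to0$, the quantity $\Psi$ tends to $\beta^2$ times the largest weight of a box that misses $\Omega$. Since the lower bound uses only rank-one tensors, $\Psi$ also gives the minimax risk for CP rank at most $r$.

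The estimator minimizes a mixture of likelihood ratios that tests the residual against rank-one alternatives. The difficulty is that naming an index of such an alternative ordinarily costs $\log d$ in log-likelihood. We avoid this cost by choosing the indices one at a time, with probabilities given essentially by the summands in \eqref{eq:Psi}. A relevant index is then unlikely to be chosen only if its slice carries much observed signal, and that signal more than repays the cost.

The next statement can be compared directly with \eqref{eq:CHN}.

\begin{corollary}\label{cor:spectral}
Let $\W$ be a positive rank-one tensor, and let
\[
\lambda=\max_{\|u_1\|_2=\cdots=\|u_n\|_2=1}\big\langle \W^{(1/2)}-\W^{(-1/2)}\hadam\one_\Omega,\ u_1\otimes\cdots\otimes u_n\big\rangle\le\min_k\lambda_k .
\]
Then $\Psi\le4\beta^2\lambda^2+2\sigma^2d$. Hence, with probability at least $1-e^{-t}$, the estimator of Theorem \ref{thm:main} satisfies
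\[
\big\|\W^{(1/2)}\hadam(\T-\hT)\big\|_F\le C(n,r)\sqrt{1+t}\,\big(\beta\lambda+\sigma\sqrt d\big)\qquad\text{for all }\T\in K .
\]
\end{corollary}

\begin{remark}[Running time]\label{rem:time}
Let $n=3$, let all entries be observed, and let $\W\equiv1$. Then $\Psi\le\sigma^2d$ for every $\beta$. An estimator with risk $O(\Psi)$ therefore recovers a rank-one signal as soon as its Frobenius norm is a large multiple of $\sigma\sqrt d$. Under a hypergraph planted clique hypothesis, polynomial-time methods need a norm of roughly $\sigma d^{3/4}$ \cite{ZX}.
\end{remark}

\subsection{Results for Arbitrary Weights}

For weights of unbounded rank, we replace boxes by low-rank tensors.

\begin{definition}[Slice modulus]
A tensor $\Delta$ is \emph{admissible} if $\|\Delta\|_\infty\le\beta$ and there is a mode $k$ such that $\|\Delta_{k,i}\|_{\Omega_{k,i}}\le\sigma$ for all $i\in[d_k]$. Put
\[
\Phi_\rho(\Omega,\W)=\max\big\{\|\Delta\|_\W^2:\ \Delta\in K_\rho\text{ is admissible}\big\}.
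\]
\end{definition}

\begin{theorem}\label{thm:all}
For every $\Omega$ and every $\W\ge0$ we have $R_r(\Omega,\W)\ge\Phi_r(\Omega,\W)/7$. Conversely, there is an estimator $\hT$, defined from the data, $\Omega$, $r$ and $\beta$ alone, with the following property. For each $t\ge0$, with probability at least $1-e^{-t}$, both bounds below hold simultaneously for all $\T\in K$ and all the indicated weights.
\begin{itemize}
\item[(a)] For every $\W\ge0$, with an absolute constant $C_0$,
\[
\|\T-\hT\|_\W^2\le C_0\,n^3\big((2r)^{n-1}+\log D+t\big)\log D\cdot\Phi_{2r}(\Omega,\W).
\]
\item[(b)] For every $s$ and every nonnegative $\W\in K_s$,
\[
\|\T-\hT\|_\W^2\le C(n,r,s)\,(\log D+t)\,\Psi(\Omega,\W).
\]
\end{itemize}
\end{theorem}

Since $\Phi_{2r}\le7R_{2r}$, part (a) compares one estimator with the minimax risk at rank $2r$ for each weight tensor. For instance, $\W$ may be the indicator of an arbitrary set of entries, chosen after the data are seen. At fixed order the loss in (a) is polynomial in $r$, whereas the constants $C(n,r,s)$ from our proofs grow at least exponentially with the ranks.

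\begin{proposition}\label{prop:log}
Let $d_1=\cdots=d_n=d\ge2$, let all entries be observed, and let $\beta^2\ge\sigma^2\log d$.
\begin{itemize}
\item[(a)] If $\W$ is the indicator of the diagonal $\{(i,\dots,i)\}$, then $\Psi\le\sigma^2$ and $\Phi_\rho\le\rho\sigma^2$ for all $\rho$, but $R_1\ge\frac1{32}\sigma^2\log d$.
\item[(b)] For every estimator there are a rank-one $\W\ge0$ and a tensor $\T\in K\cap K_1$ such that $\E\|\T-\hT\|_\W^2\ge\frac1{32}\Psi(\Omega,\W)\log d$.
\end{itemize}
\end{proposition}

Thus the constant in Theorem \ref{thm:main} must depend on $s$, and the logarithm in Theorem \ref{thm:all}(b) is optimal. At least one of the two logarithms in Theorem \ref{thm:all}(a) is needed.

\subsection{Case Study: When \texorpdfstring{$\Omega\sim\W$}{the Pattern Is Random}}

We write $\Omega\sim\W$ when each $\bi$ belongs to $\Omega$ independently with probability $\W_\bi$. The tensor $\T$ may still be chosen after $\Omega$.

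\begin{corollary}\label{cor:random}
Let $\W\in K_s$ have entries in $[0,1]$, and let $\Omega\sim\W$, so that $m=\E|\Omega|$.
\begin{itemize}
\item {\bf Upper bound:} With probability at least $1-e^{-D}$ over $\Omega$,
\[
\frac{R_r(\Omega,\W)}{m}\le C(n,r,s)\min\Big\{\beta^2,\ (\beta^2+\sigma^2)\frac dm\Big\}.
\]
\item {\bf Lower bound:} Suppose also that $p\le\W_\bi\le\min\{C'p,1/2\}$ for all $\bi$ and some $p>0$. Then there is $c=c(C')>0$ such that, with probability at least $1-2e^{-cd}$ over $\Omega$,
\[
\frac{R_r(\Omega,\W)}{m}\ge c\min\Big\{\beta^2,\ (\beta^2+\sigma^2)\frac dm\Big\}.
\]
\end{itemize}
\end{corollary}

\begin{remark}
At fixed order and rank, the corresponding bounds in \cite[Theorem 3.4]{CHN} are $(\beta^2\log^2d+\sigma^2)d^{n-1}/m$ from above and at most $\sigma^2/m$ from below. The upper bound there also requires $\W_\bi\ge(d_1\cdots d_n)^{-1/2}$. A sample size linear in $d$ is what \cite{GPY,HZ} lead one to expect. The corollary shows that $\Psi$ is easy to evaluate, and that it stays informative when spectral bounds do not. Indeed, let the sides be equal, let $\W\equiv p$, and let $d\ll m\ll d^{n/2}$. A single observed entry forces $\lambda^2\ge(1-p)^2/p\gg m$, although the normalized risk tends to zero for fixed $\beta$ and $\sigma$.
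\end{remark}

\section{Conclusions}

For weights of bounded rank, the quantity $\Psi$ determines the statistical difficulty of weighted tensor completion on every pattern. With logarithmic losses, the weights need not be known and, if the rank in the benchmark is doubled, need not have low rank. We do not know whether the second logarithm in Theorem \ref{thm:all}(a) is necessary, or what the best dependence on the ranks is in Theorem \ref{thm:main}. It also remains open to describe, pattern by pattern, the best error attainable in polynomial time.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Dividing the data by $\beta$, we assume in this appendix that $\beta=1$. We omit $(\Omega,\W)$ from the notation.

\subsection{Lower Bound}\label{app:lower}

Fix a mode $k$ and a nonzero rank-one tensor $y$ on the other modes. Put
\[
h_y(i)=\frac{\|y\|_{\W_{k,i}}^2}{\|y\|_\infty^2+\sigma^{-2}\|y\|_{\Omega_{k,i}}^2},\qquad i\in[d_k].
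\]
The tensor whose $i$-th mode-$k$ slice is $y$ divided by the square root of this denominator has rank one and is admissible. Therefore
\begin{equation}\label{eq:key}
\sum_{i}h_y(i)\le\Phi_1 .
\end{equation}
Taking $y=\one_B$ gives $0<\Psi\le\Phi_1$. The following lemma thus proves the lower bounds in both Theorem \ref{thm:main} and Theorem \ref{thm:all}.

\begin{lemma}\label{lem:lower}
Let $\W\ge0$ be arbitrary. Every estimator has expected squared error at least $\Phi_r/7$ at some $\T\in K$. At some $\T\in K$, its squared error is at least $\Phi_r/20$ with probability at least $1/10$.
\end{lemma}

\begin{proof}
Let $\Delta$ attain $\Phi_r$ and be admissible in mode $k$. Define $\T\in K$ by $\T_{k,i}=\epsilon_i\Delta_{k,i}$, with independent uniform signs $\epsilon_i$. Let $\hat\epsilon_i$ be a sign that minimizes $\|\hT_{k,i}-\hat\epsilon_i\Delta_{k,i}\|_{\W_{k,i}}$. By the triangle inequality,
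\[
\|\T-\hT\|_\W^2\ge H:=\sum_{i:\,\hat\epsilon_i\ne\epsilon_i}\|\Delta_{k,i}\|_{\W_{k,i}}^2 .
\]
Given the other signs, the two values of $\epsilon_i$ yield Gaussian data whose means are at distance at most $2\sigma$. Hence $\PP\{\hat\epsilon_i\ne\epsilon_i\}\ge\PP\{\mathcal N(0,1)>1\}>0.15$, and $\E H\ge0.15\,\Phi_r$. Since $H\le\Phi_r$, we also get $\PP\{H\ge\Phi_r/20\}\ge1/10$. Each conclusion holds on average over the signs, and so for some choice of them.
\end{proof}

\subsection{Reduction to Rank One}

We use the following existence theorem for Tyler's scatter functional.

\begin{theorem}[{\cite{Tyl}; see \cite[Section 4.2]{DPS}}]\label{thm:tyler}
Let $z$ be a random nonzero vector in $\R^h$ with $\PP\{z\in H\}<\dim(H)/h$ for every subspace $H$ such that $0<\dim H<h$. Then there is an invertible matrix $S$ such that $u=Sz/\|Sz\|_2$ satisfies $\E uu^T=I/h$.
\end{theorem}

Forster \cite{For} used this normalization to bound inner products from below, and its combination with a passage to a heavy subspace appears in \cite{DKT}. We use it to make the error and the weights comparable to rank-one tensors on a common box.

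\begin{lemma}\label{lem:box}
There is $\gamma=\gamma(n,\rho,s)>0$ with the following property. Let $\Delta\in K_\rho$ and $0\le\W\in K_s$, with $\|\Delta\|_\W>0$. Then there are a nonempty box $A$ and rank-one tensors $\X$ and $\V\ge0$, both with support exactly $A$, such that
\[
1\le\frac{\Delta_\bi}{\X_\bi}\le2,\qquad \V_\bi\le\W_\bi\le8\V_\bi\quad(\bi\in A),\qquad\qquad \|\X\|_\V^2\ge\gamma\|\Delta\|_\W^2 .
\]
\end{lemma}

\begin{proof}
Call $\cU$ \emph{nearly rank one} on a box if $1\le\cU/\X\le2$ there for some rank-one $\X$. We begin with an observation. Suppose that, on some box,
\begin{equation}\label{eq:form}
\cU_\bi=f\big(u_1(i_1),\dots,u_n(i_n)\big)\prod_ka_k(i_k),
\end{equation}
where $a_k>0$, the $u_k(i)$ are Euclidean unit vectors of dimension at most $h$, and $f$ is a multilinear form whose coefficients have Frobenius norm at most one. Then the entries with $|f|\ge\eta$ are covered by at most $C(n,h,\eta)$ sub-boxes, on each of which $\cU$ is nearly rank one. To see this, partition each unit sphere into cells of diameter at most $\eta/(3n)$. On a product of cells, $f$ varies by at most $\eta/3$. If $|f|\ge\eta$ at one point of the product, then $f$ has constant sign and $\max|f|\le2\min|f|$ on it. Grouping the indices $i$ by the cell of $u_k(i)$ gives the sub-boxes.

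Below, $c$ denotes positive constants that depend only on $n,\rho,s$.

\emph{Step 1.} The tensor $\mathcal P=\W\hadam\Delta^{(2)}/\|\Delta\|_\W^2$ is nonnegative, sums to one, and lies in $K_h$ with $h=s\rho^2$. Give the span of its mode-$k$ fibers the $\ell_1$ norm. By Auerbach's lemma, this space has a basis $(g_{k,\alpha})_\alpha$ of unit vectors whose coordinate functionals have norm one. By the Hahn--Banach theorem, these functionals are inner products with vectors of $\ell_\infty$ norm one. The coefficients of $\mathcal P$ in the product basis thus lie in $[-1,1]$, and their Frobenius norm is at most $h^{n/2}$.

Write $\sqrt h\,(g_{k,\alpha}(i))_\alpha=a_k(i)u_k(i)$, and discard the indices with $a_k(i)=0$, on whose slices $\mathcal P$ vanishes. Then $\mathcal P$ has the form \eqref{eq:form}, with $\sum_ia_k(i)\le h^{3/2}$. The entries with $|f|<\frac12h^{-3n/2}$ have total $\mathcal P$-mass at most $1/2$. By the observation, there are a box $A'=\prod_kA_k'$ and a positive rank-one tensor $\mathcal Q$ on it with
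\[
\mathcal Q\le\mathcal P\le2\mathcal Q\ \text{ on }A',\qquad \mathcal Q(A')\ge c .
\]
Let $\xi=\xi_1\otimes\cdots\otimes\xi_n$ be the product probability measure $\mathcal Q/\mathcal Q(A')$ on $A'$.

\emph{Step 2.} Write $\Delta_\bi=g(z_1(i_1),\dots,z_n(i_n))$ with $g$ multilinear and $z_k(i)\in\R^\rho$. Since $\Delta$ has no zero on $A'$, we have $z_k(i)\ne0$ for $i\in A_k'$. Among the nonzero subspaces $H\subseteq\R^\rho$ that maximize $\xi_k\{i:z_k(i)\in H\}/\dim H$, let $H_k$ have the least dimension. Comparison with $\R^\rho$ shows that its mass is at least $1/\rho$. Conditioned on lying in $H_k$, the vector $z_k(i)$ satisfies the hypothesis of Theorem \ref{thm:tyler} within $H_k$.

Let $A''$ be the sub-box of $A'$ on which $z_k(i_k)\in H_k$ for all $k$, so that $\xi(A'')\ge\rho^{-n}$. Change coordinates in each $H_k$ by Theorem \ref{thm:tyler}. On $A''$, this puts $\Delta$ in the form \eqref{eq:form}, where $f$ has Frobenius norm exactly one and $\E u_ku_k^T=I/\dim H_k$ under $\xi(\cdot\mid A'')$. By independence, $\E f^2\ge\rho^{-n}$. As $f^2\le1$, the event $f^2\ge\rho^{-n}/2$ has conditional probability at least $\rho^{-n}/2$. The observation now gives a box $A\subseteq A''$ with $\xi(A)\ge c$, and a rank-one $\X$ with $1\le\Delta/\X\le2$ on $A$.

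Set $\V_\bi=\|\Delta\|_\W^2\,\mathcal Q_\bi/(4\X_\bi^2)$ on $A$, and extend $\X$ and $\V$ by zero. On $A$ we have $\W_\bi=\|\Delta\|_\W^2\,\mathcal P_\bi/\Delta_\bi^2$, so $\V\le\W\le8\V$ there. Finally, $\|\X\|_\V^2=\frac14\mathcal Q(A)\|\Delta\|_\W^2\ge c\|\Delta\|_\W^2$.
\end{proof}

\begin{lemma}\label{lem:PhiPsi}
If $0\le\W\in K_s$, then $\Phi_\rho\le2\Psi/\gamma(n,\rho,s)$.
\end{lemma}

\begin{proof}
Let $\Delta$ attain $\Phi_\rho$ and be admissible in mode $k$. Take $\X=\bigotimes_jx_j$ and $\V=\bigotimes_jv_j$ from Lemma \ref{lem:box}, with all $v_j\ge0$ and with $\|x_j\|_\infty=1$ for $j\ne k$. Form a random box $B=\prod_{j\ne k}B_j$ by putting each $i$ into $B_j$ independently with probability $x_j(i)^2$. Let
\[
a=v_{-k}(B),\qquad b_i=1+\sigma^{-2}|\Omega_{k,i}\cap B| .
\]
Then $\E b_i=1+\sigma^{-2}\|x_{-k}\|_{\Omega_{k,i}}^2$. Since $|\X|\le|\Delta|$, admissibility gives $x_k(i)^2\,\E b_i\le2$. The Cauchy--Schwarz inequality gives $(\E a)^2\le\E[a^2/b_i]\,\E b_i$. Hence
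\[
\|\X\|_\V^2=\sum_iv_k(i)x_k(i)^2\,\E a\le2\sum_iv_k(i)\frac{\E a}{\E b_i}
\le\frac2{\E a}\,\E\Big[a\sum_i\frac{v_k(i)\,a}{b_i}\Big]\le2\Psi,
\]
where the last step uses $v_k(i)\,a\le\W_{k,i}(B)$.
\end{proof}

\subsection{The Estimator}

Let $F$ be the largest sum of a fiber of $\W$, over all modes, and put
\[
\pi_k(i)=\frac{\|\W_{k,i}\|_\infty}{sF}.
\]
Then $\sum_i\pi_k(i)\le1$. Indeed, choose mode-$k$ fibers that form a basis of maximal volume for the span of all such fibers. By Cramer's rule, every mode-$k$ fiber is a combination of them with coefficients in $[-1,1]$. So $\|\W_{k,i}\|_\infty$ is at most the sum of the $i$-th entries of these fibers, of which there are at most $s$. Also, \eqref{eq:key} applied to the indicator of a single point gives
\begin{equation}\label{eq:fiber}
F\le(1+\sigma^{-2})\Phi_1 .
\end{equation}

We now describe a random experiment that either aborts or outputs a tensor $\cG$. It does not use the data. Whenever the probabilities of a draw sum to less than one, the experiment aborts with the remaining probability.

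\begin{enumerate}
\item Draw an integer $M\ge1$ with probability $2^{-M}$ and a uniform mode $k_*$. Independently draw $o_k$ from $\pi_k$ for each $k$. Let $w_k$ be the mode-$k$ fiber of $\W$ through $\bo=(o_1,\dots,o_n)$.

\item Build, for each $k$, a list of $M$ indices in $[d_k]$ that starts with $o_k$. When all lists have length $t$, let $N_k^t(i)$ be the number of occurrences of $i$ in list $k$, and put
\[
y_k^t(i)=\sqrt{N_k^t(i)/w_k(i)},\qquad q_k^t(i)=h_{y^t_{-k}}(i)/\Phi_1 .
\]
Here $0/0=0$, and we abort if $N_k^t(i)>0=w_k(i)$ for some $k,i$. If $t<M$, then independently for each $k$ append $i$ to list $k$ with probability
\[
\tfrac12\big(q_k^t(i)+N_k^t(i)/M\big).
\]
By \eqref{eq:key}, $\sum_iq_k^t(i)\le1$, so these probabilities sum to at most one.

\item Multiply the coordinates of the vectors $y_j^M$, $j\ne k_*$, by independent uniform signs, and let $y$ be the outer product of the results. Put $q=q_{k_*}^M$.

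\item Independently for each $i\in[d_{k_*}]$, declare $i$ \emph{active} with probability $Mq(i)/(1+Mq(i))$. For an active $i$, draw an integer $J_i$ with $\PP\{J_i=j\}=2^{-|j|}/3$, and set
\[
\cG_{k_*,i}=\sigma J_i\,y\big/\|y\|_{\Omega_{k_*,i}} .
\]
The slice is zero if $i$ is inactive or if the denominator vanishes.
\end{enumerate}

Let $\nu$ be the resulting measure on outputs. It has mass at most one and is invariant under $\cG\mapsto-\cG$. Define
\begin{equation}\label{eq:est}
L(\cU)=\int\exp\Big(\frac{\langle\cU,\cG\rangle_\Omega}{\sigma^2}-\frac{\|\cG\|_\Omega^2}{2\sigma^2}\Big)\,d\nu(\cG),
\qquad
\hT\in\operatorname*{argmin}_{\X\in K}L(\Y-\X).
\end{equation}
The integrand is at most $\exp(\|\cU\|_\Omega^2/2\sigma^2)$, so $L$ is finite and continuous. Since $K$ is compact, minimizers exist, and we take the lexicographically first.

\subsection{Upper Bound}

The main step is to show that $L$ detects every low-rank tensor of large weighted norm.

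\begin{lemma}\label{lem:detect}
There are $C_1,c_1>0$, depending only on $n,r,s$, such that every $\Delta\in K_{2r}$ with $\|\Delta\|_\infty\le1$ and $\|\Delta\|_\W^2\ge C_1\Phi_1$ satisfies
\[
\log L(\Delta)\ge c_1\|\Delta\|_\W^2/\Phi_1 .
\]
\end{lemma}

\begin{proof}
In this proof, $c$ and $C$ are positive constants that depend only on $n$ and $s$. Take $\X=\bigotimes_kx_k$ and $\V=\bigotimes_kv_k$ from Lemma \ref{lem:box}, with $v_k\ge0$. Put
\[
\alpha_k=\sum_iv_k(i)x_k(i)^2,\qquad \xi_k(i)=\frac{v_k(i)x_k(i)^2}{\alpha_k},\qquad
\tau=\frac{\prod_k\alpha_k}{\Phi_1},\qquad\kappa=32^{1-n}\tau .
\]
Each $\xi_k$ is a probability vector, and $\tau=\|\X\|_\V^2/\Phi_1\ge\gamma\|\Delta\|_\W^2/\Phi_1$. We take $C_1$ so large that $\tau\ge32^n$. In particular $\tau>4^n$ and $\kappa\ge4$.

\medskip\noindent\emph{Step 1: rounding.}
Let $M$ be the least positive integer such that $\sum_i\lfloor4M\xi_k(i)\rfloor\ge M$ for all $k$. For some mode $k$, the indices with $\xi_k(i)>1/M$ have $\xi_k$-mass at most $1/2$. This is trivial if $M=1$. If $M\ge2$, take a mode in which $M-1$ fails the defining condition, and note that each such index has $\lfloor4(M-1)\xi_k(i)\rfloor\ge2(M-1)\xi_k(i)$. Relabel so that this mode is the first. Then
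\begin{equation}\label{eq:b}
b_i:=\min\{1,M\xi_1(i)\}\qquad\text{satisfies}\qquad M/2\le\sum_ib_i\le M .
\end{equation}

Choose integers $0\le N_k(i)\le4M\xi_k(i)$ with $\sum_iN_k(i)=M$. Define
\[
\tilde x_k(i)=\sgn(x_k(i))\sqrt{\frac{\alpha_kN_k(i)}{4Mv_k(i)}},\qquad \tX=\bigotimes_k\tilde x_k,
\]
with $\tilde x_k(i)=0$ when $N_k(i)=0$. Then $|\tilde x_k|\le|x_k|$, and
\begin{equation}\label{eq:rounded}
\W_\bi\tX_\bi^2\ge\V_\bi\tX_\bi^2=\tau\Phi_1\prod_k\frac{N_k(i_k)}{4M}.
\end{equation}
Summing gives $\|\tX\|_\W^2\ge4^{-n}\tau\Phi_1>\Phi_1$, so $\tX$ is not admissible. As $\|\tX\|_\infty\le1$, there is an entry $\bo\in\Omega$ with $\tX_\bo\ne0$.

We measure the observed signal by
\[
\widetilde E=\frac{\|\tX\|_\Omega^2}{\sigma^2},\qquad
\widetilde E_k(i)=\frac{\tilde x_k(i)^2\|\tilde x_{-k}\|_{\Omega_{k,i}}^2}{\sigma^2},\qquad
E(i)=\frac{x_1(i)^2\|\tilde x_{-1}\|_{\Omega_{1,i}}^2}{\sigma^2},\qquad
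S=\sum_ib_iE(i).
\]
For every $k$ we have $\sum_i\widetilde E_k(i)=\widetilde E$. If $N_1(i)\ge1$, then $b_i\ge1/4$. Since $\widetilde E_1(i)\le E(i)$, it follows that
\begin{equation}\label{eq:ES}
\widetilde E\le4S .
\end{equation}

\medskip\noindent\emph{Step 2: the probabilities used by the experiment.}
Consider runs that draw this $M$, this $\bo$ and $k_*=1$, and that satisfy $N_k^t\le N_k$ for all $k$ at the current length $t$. On the box $A$ of Lemma \ref{lem:box} we have $\V\le\W\le8\V$, and $\bo\in A$. So on the support of $x_k$, the ratio $w_k/v_k$ is positive and varies by a factor of at most $8$. Therefore $y_k^t$ has a positive multiple $z_k$ such that, on this support,
\begin{equation}\label{eq:z}
\frac18\cdot\frac{\alpha_kN_k^t(i)}{4Mv_k(i)}\le z_k(i)^2\le\frac{\alpha_kN_k^t(i)}{4Mv_k(i)}\le\tilde x_k(i)^2 .
\end{equation}
In particular $\sum_iv_k(i)z_k(i)^2\ge\alpha_kt/(32M)$. The function $h_y$ does not change when $y$ is rescaled, so
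\[
q_k^t(i)\ge\frac{v_k(i)\,(t/(32M))^{n-1}\prod_{j\ne k}\alpha_j}{\Phi_1\big(\|\tilde x_{-k}\|_\infty^2+\sigma^{-2}\|\tilde x_{-k}\|_{\Omega_{k,i}}^2\big)} .
\]
Multiply the numerator and denominator by $\tilde x_k(i)^2$, or by $x_1(i)^2$ when $k=1$ and $t=M$. Using $\|\X\|_\infty\le1$ and $\kappa\ge4$, we obtain
\begin{equation}\label{eq:q}
q_k^t(i)\ge\Big(\frac tM\Big)^{n-1}\frac{N_k(i)}{M(1+\widetilde E_k(i))},
\qquad\qquad
Mq_1^M(i)\ge\frac{\kappa M\xi_1(i)}{1+E(i)}\ge\frac{\kappa\,b_i}{1+E(i)} .
\end{equation}
Both bounds are trivial when the multiplier is zero. Sum the second bound over $i$, and use $\sum_iq_1^M(i)\le1$, the Cauchy--Schwarz inequality and \eqref{eq:b}. This gives
\[
M\ge\kappa\,\frac{(\sum_ib_i)^2}{\sum_ib_i+S}\ge\frac{\kappa M^2}{4(M+S)},
\]
and hence
\begin{equation}\label{eq:Slarge}
S/M\ge\kappa/4-1 .
\end{equation}

\medskip\noindent\emph{Step 3: the cost of finding $\tX$.}
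Call the first three stages of a run \emph{good} if they draw $M$, $\bo$ and $k_*=1$, end with $N_k^M=N_k$ for all $k$, and give $y_j^M$ the signs of $\tilde x_j$ on its support for all $j\ne1$. We claim that
\begin{equation}\label{eq:cost}
\PP\{\text{good}\}\ge\exp\big(-CM\log(2+S/M)\big).
\end{equation}

The choices of $M$, $k_*$ and the signs contribute a factor of at least $2^{-nM}/n$.

Next consider $\bo$. By \eqref{eq:rounded}, $\W_\bo\tX_\bo^2\ge\Phi_1/M^n$. Since $\bo\in\Omega$, we also have $(1+\sigma^{-2})\tX_\bo^2\le1+\widetilde E$. With \eqref{eq:fiber}, these give
\[
\pi_k(o_k)\ge\frac{\W_\bo}{sF}\ge\frac1{sM^n(1+\widetilde E)}\qquad\text{for every }k.
\]

Finally consider list $k$, in any order that starts with $o_k$ and has multiplicities $N_k$. If position $t+1$ holds the first occurrence of $i$, then by \eqref{eq:q} this draw has conditional probability at least
\[
\frac1{2M}\Big(\frac tM\Big)^{n-1}\frac{N_k(i)}{1+\widetilde E_k(i)} .
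\]
If it holds an index that has already occurred $u\ge1$ times, the conditional probability is at least $u/(2M)$. These bounds do not depend on the order of the other lists. Their product over the $M-1$ draws is at least
\[
(2M)^{1-M}\Big(\frac{M!}{M^M}\Big)^{n-1}\ \frac{\prod_iN_k(i)!}{N_k(o_k)}\ \prod_i\frac1{1+\widetilde E_k(i)} .
\]
There are $(M-1)!\,N_k(o_k)/\prod_iN_k(i)!$ such orders. At most $M$ of the numbers $\widetilde E_k(i)$ are nonzero, so $\prod_i(1+\widetilde E_k(i))\le(1+\widetilde E/M)^M$ by the inequality of arithmetic and geometric means. After summing over orders, each list therefore contributes a factor of at least
\[
2^{1-M}\Big(\frac{M!}{M^M}\Big)^{n}(1+\widetilde E/M)^{-M}\ge\big(2e^n(1+\widetilde E/M)\big)^{-M}.
\]
Multiplying all the factors, and using $1+\widetilde E\le(1+\widetilde E/M)^M$ and \eqref{eq:ES}, proves \eqref{eq:cost}.

\medskip\noindent\emph{Step 4: the gain.}
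Condition on a good outcome of the first three stages. By \eqref{eq:z}, $y$ is a positive multiple of a tensor $z$ that has the signs of $\tilde x_{-1}$ and satisfies $8^{1-n}\tilde x_{-1}^{(2)}\le z^{(2)}\le\tilde x_{-1}^{(2)}$. Put
\[
\ell_i=|x_1(i)|\,\|z\|_{\Omega_{1,i}}/\sigma,\qquad\text{so that}\qquad\ell_i^2\ge8^{1-n}E(i).
\]
The integrand of $L(\Delta)$ is a product of independent positive factors, one for each slice $\cG_{1,i}$. An inactive index contributes the factor $1$.

Suppose that $i$ is active and $J_i=\sgn(x_1(i))\lfloor\ell_i\rfloor$. Then $\cG_{1,i}=(\lfloor\ell_i\rfloor/\ell_i)\,x_1(i)z$, read as zero if $\ell_i=0$. Each entry of this slice lies between $0$ and the corresponding entry of $\X$, and hence between $0$ and that of $\Delta$. So
\[
\langle\Delta_{1,i},\cG_{1,i}\rangle_{\Omega_{1,i}}\ge\|\cG_{1,i}\|_{\Omega_{1,i}}^2=\sigma^2\lfloor\ell_i\rfloor^2,
\]
and the factor is at least $\exp(\lfloor\ell_i\rfloor^2/2)$. The expectation of the $i$-th factor is thus at least
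\[
\frac{1+Mq(i)g_i}{1+Mq(i)},\qquad\text{where}\quad g_i=\tfrac13\,2^{-\lfloor\ell_i\rfloor}\exp\big(\lfloor\ell_i\rfloor^2/2\big).
\]
We have $g_i\ge c\exp(\lfloor\ell_i\rfloor^2/4)$ and $\lfloor\ell_i\rfloor^2\ge\ell_i^2/2-1$, so $g_i/(1+E(i))\ge e^{cE(i)-C}$. By \eqref{eq:q} and the convexity of the exponential,
\[
1+Mq(i)g_i\ge(1-b_i)+b_ie^{cE(i)-C}\ge\exp\big(b_i(cE(i)-C)\big).
\]
The product of the denominators $1+Mq(i)$ is at most $e^M$. Hence the conditional expectation of the integrand is at least $\exp(cS-CM)$. Together with \eqref{eq:cost}, this gives
\[
\log L(\Delta)\ge M\big(c\,S/M-C\log(2+S/M)\big).
\]
By \eqref{eq:Slarge}, if $C_1$ is large enough then the right side is at least $cS/2\ge c\kappa/16$. Since $\kappa\ge32^{1-n}\gamma\|\Delta\|_\W^2/\Phi_1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
For each $\cG$, the integrand of $L(\Z)$ has expectation one. So $\E L(\Z)\le1$, and the event $L(\Z)\le e^t$ has probability at least $1-e^{-t}$. This event does not involve $\T$.

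Assume that it holds. Let $\T\in K$, let $\hT$ be given by \eqref{eq:est}, and put $\Delta=(\T-\hT)/2$. Then $\Delta\in K_{2r}$, $\|\Delta\|_\infty\le1$, and $\Delta$ is the average of $\Y-\hT$ and $-\Z$. The Cauchy--Schwarz inequality, the minimality of $\hT$ and the symmetry of $\nu$ give
\[
L(\Delta)^2\le L(\Y-\hT)\,L(-\Z)\le L(\Z)^2\le e^{2t}.
\]
By Lemma \ref{lem:detect}, $\|\Delta\|_\W^2\le\max\{C_1,t/c_1\}\,\Phi_1$. Lemma \ref{lem:PhiPsi} replaces $\Phi_1$ by a constant multiple of $\Psi$. Integrating the tail bound gives the bound on $R_r$.
\end{proof}

\section{Proofs of Theorem \ref{thm:all} and Proposition \ref{prop:log}}\label{app:all}

\subsection{Upper Bounds}

The lower bound in Theorem \ref{thm:all} is Lemma \ref{lem:lower}. For the upper bounds we need a Gaussian estimate that does not depend on the ambient dimension. Covering estimates of this kind for polynomial images are known; see \cite[Lemma C.2]{ZZ}. We include a direct proof by the symmetric-subspace method described in \cite{Har}.

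\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be the image in a Euclidean space of a polynomial map of degree at most $\delta$ in at most $N$ real variables, where $N\ge1$ is an integer. Let $z$ be a standard Gaussian vector. With probability at least $1-e^{-N}$,
\[
\langle z,x\rangle^2\le2e^2(\delta+1)N\|x\|_2^2\qquad\text{for all }x\in\Gamma .
\]
\end{lemma}

\begin{proof}
The tensor power $x^{\otimes N}$ is a polynomial of degree at most $\delta N$ in the parameters. The complex span of these powers therefore has dimension at most $\binom{\delta N+N}{N}\le(e(\delta+1))^N$. Let $P$ be the orthogonal projection onto this span. Let $g=z+\sqrt{-1}\,z'$, where $z'$ is an independent copy of $z$. By Wick's formula, $\E\,g^{\otimes N}(g^{\otimes N})^*$ is $2^NN!$ times the projection onto the symmetric tensors. Hence $\E\|Pg^{\otimes N}\|_2^2\le(2e(\delta+1)N)^N$. For every $x\in\Gamma$,
\[
\langle z,x\rangle^{2N}\le|\langle g^{\otimes N},x^{\otimes N}\rangle|^2\le\|Pg^{\otimes N}\|_2^2\,\|x\|_2^{2N}.
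\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
A \emph{vertex} of a nonempty box $Q=\prod_{k=1}^nQ_k$ is a pair $(k,i)$ with $i\in Q_k$. Let $v(Q)=\sum_k|Q_k|$ be the number of vertices. With $0/0=0$, define a seminorm and an estimator by
\[
\|\cU\|_\star=\max_Q\ \sup_{\cG\in K_{2r}}\frac{|\langle\cU,\cG\rangle_{\Omega\cap Q}|}{\sqrt{v(Q)}\,\|\cG\|_{\Omega\cap Q}},
\qquad
\hT\in\operatorname*{argmin}_{\X\in K}\|\Y-\X\|_\star .
\]

On a box with $v$ vertices, a tensor in $K_{2r}$ has a Tucker decomposition whose core has $\prod_k\min\{2r,|Q_k|\}\le(2r)^{n-1}v$ entries and whose factors have at most $2rv$ entries. Its restriction to $\Omega\cap Q$ is a polynomial of degree $n+1$ in these entries. Apply Lemma \ref{lem:gauss} with $N=v\theta$, where
\[
\theta=\lceil2(2r)^{n-1}+2\log D+t\rceil,\qquad\text{and put}\quad\Lambda=2e^2(n+2)\theta .
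\]
There are at most $D^v$ boxes with $v$ vertices, and $\sum_{v\ge2}D^ve^{-v\theta}\le e^{-t}$. So $\|\Z\|_\star^2\le\sigma^2\Lambda$ with probability at least $1-e^{-t}$. The rest of the proof is deterministic on this event.

Let $\Delta=(\T-\hT)/2$. Then $\Delta\in K_{2r}$, $\|\Delta\|_\infty\le\beta$ and $\|\Delta\|_\star\le\|\Z\|_\star$. Taking $\cG=\Delta$ gives
\begin{equation}\label{eq:local}
\|\Delta\|_{\Omega\cap Q}^2\le\sigma^2\Lambda\,v(Q)\qquad\text{for every nonempty box }Q .
\end{equation}

We now remove vertices in rounds, as in the standard layering of graphs of bounded arboricity \cite{BE}. Let $Q^0$ be the full box. Given a nonempty $Q^u$, call its vertex $(k,i)$ \emph{light} if the sum of $\Delta_\bi^2$ over the entries $\bi\in\Omega\cap Q^u$ with $i_k=i$ is at most $2n\Lambda\sigma^2$. Remove all light vertices to obtain the sides of $Q^{u+1}$, and stop when a side is empty. Each entry is counted at $n$ vertices, so by \eqref{eq:local} at most half of the vertices survive a round. Hence at most $\log_2D$ of the boxes $Q^u$ are nonempty.

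(a) Let $Q^{u,k}$ consist of the entries of $Q^u$ whose mode-$k$ vertex is light in round $u$. These are boxes, there are at most $n\log_2D$ of them, and they cover all entries. Each tensor $\one_{Q^{u,k}}\hadam\Delta/\sqrt{2n\Lambda}$ lies in $K_{2r}$ and is admissible. Thus, for every $\W\ge0$,
\[
\|\T-\hT\|_\W^2=4\|\Delta\|_\W^2\le8n^2\Lambda\,(\log_2D)\,\Phi_{2r}(\Omega,\W).
\]

(b) We may assume $\|\Delta\|_\W>0$. Take $\X$ and $\V$ from Lemma \ref{lem:box}, and let $\xi=\bigotimes_k\xi_k$ be the product probability measure $\V\hadam\X^{(2)}/\|\X\|_\V^2$. Let $u$ be the first round such that $\xi_k(Q_k^{u+1})\le1/2$ for some $k$. Let $Q$ be the box with side $[d_k]\setminus Q_k^{u+1}$ in this mode and with sides $Q_j^u$ in the others. Then $\xi(Q)\ge2^{-n}$.

Every mode-$k$ vertex of $Q$ was light in some round $u'\le u$, and $Q_j^u\subseteq Q_j^{u'}$ for all $j$. Since $|\X|\le|\Delta|$, the rank-one tensor $\one_Q\hadam\X/\sqrt{2n\Lambda}$ is admissible. Therefore
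\[
2^{-n}\gamma\|\Delta\|_\W^2\le\xi(Q)\|\X\|_\V^2\le\|\one_Q\hadam\X\|_\W^2\le2n\Lambda\,\Phi_1(\Omega,\W).
\]
Lemma \ref{lem:PhiPsi} completes the proof.
\end{proof}

\subsection{Necessity of a Logarithm}

\begin{proof}[Proof of Proposition \ref{prop:log}]
We use the two-point argument of Brown and Low \cite{BL}. Fix an estimator and put $a^2=\frac12\sigma^2\log d$. Let $\PP_0$ be the law of the data when $\T=0$, and let $\PP_\bi$ be the law when $\T=a\one_{\{\bi\}}$. The likelihood ratio has second moment $e^{a^2/\sigma^2}=\sqrt d$ under $\PP_0$. So the event $U=\{|\hT_\bi|\ge a/2\}$ satisfies $\PP_\bi(U)^2\le\sqrt d\,\PP_0(U)$. According to whether $\PP_0(U)$ exceeds $1/(4\sqrt d)$, each entry $\bi$ satisfies
\begin{equation}\label{eq:alt}
\E_0\hT_\bi^2\ge\frac{a^2}{16\sqrt d}\qquad\text{or}\qquad\E_\bi(\hT_\bi-a)^2\ge\frac{a^2}8 .
\end{equation}

(a) Either the second alternative holds at some diagonal entry, or the first holds at all $d$ of them. In both cases the worst-case risk is at least $a^2/16$.

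Now let $\Delta\in K_\rho$ be admissible in mode $k$. The rows of its mode-$k$ unfolding have norm at most $\sigma$. Let $P$ be the orthogonal projection onto their span, and let $f_i$ be the standard basis vector of the column $(i,\dots,i)$. Then
\[
\sum_i\Delta_{i\cdots i}^2\le\sigma^2\sum_i\|Pf_i\|_2^2\le\sigma^2\operatorname{tr}P\le\rho\sigma^2 .
\]
Thus $\Phi_\rho\le\rho\sigma^2$, and $\Psi\le\Phi_1\le\sigma^2$.

(b) If the second alternative in \eqref{eq:alt} holds at some $\bi$, take $\W=\one_{\{\bi\}}$, for which $\Psi\le\sigma^2$. Otherwise take $\W\equiv1$, for which $\Psi\le\sigma^2d$. The risk at $\T=0$ is then at least $d^{n-1/2}a^2/16\ge da^2/16$.
\end{proof}

\section{Proofs of Corollaries \ref{cor:spectral} and \ref{cor:random}}\label{app:cor}

Fix $k$ and $B$ in \eqref{eq:Psi}. Write $m_i=\W_{k,i}(B)$ and $N_i=|\Omega_{k,i}\cap B|$, and let $I=\{i:N_i\le m_i/2\}$. Separating the indices in $I$ from the others gives
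\begin{equation}\label{eq:split}
\sum_i\frac{m_i}{\beta^{-2}+\sigma^{-2}N_i}\le\beta^2U+2\sigma^2d,\qquad\text{where}\quad U=\sum_{i\in I}m_i .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:spectral}]
Let $Q$ be the box with side $I$ in mode $k$ and with the sides of $B$ in the other modes. Then $\W(Q)=U$ and $|\Omega\cap Q|\le U/2$. The tensor $\W^{(1/2)}\hadam\one_Q$ has rank at most one and Frobenius norm $\sqrt U$. Hence
\[
U/2\le\W(Q)-|\Omega\cap Q|=\big\langle\W^{(1/2)}-\W^{(-1/2)}\hadam\one_\Omega,\ \W^{(1/2)}\hadam\one_Q\big\rangle\le\lambda\sqrt U .
\]
So $U\le4\lambda^2$. Now apply \eqref{eq:split} and Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
\emph{Upper bound.} For fixed $k$ and $B$, the counts $N_i$ are independent, and Chernoff's bound gives $\PP\{N_i\le m_i/2\}\le e^{-m_i/8}$. Hence $\E e^{U/8}\le2^{d_k}$. There are at most $2^{D-d_k}$ boxes $B$ for mode $k$. The probability that $U>24D$ for some $k$ and $B$ is therefore at most $n2^De^{-3D}\le e^{-D}$. Outside this event, \eqref{eq:split} gives $\Psi\le24\beta^2nd+2\sigma^2d$. We always have $\Psi\le\beta^2m$, and Theorem \ref{thm:main} applies.

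\emph{Lower bound.} Choose $k$ with $d_k=d$. First let $B$ be the full box, so that $m_i\ge p|B|\ge m/(C'd)$. By Markov's inequality, each of the independent events $N_i\le2m_i$ has probability at least $1/2$. On this event, the $i$-th term in \eqref{eq:Psi} is at least $\frac14\min\{\beta^2m_i,\sigma^2\}$. By Chernoff's bound, $\Psi\ge c\min\{\beta^2m,\sigma^2d\}$ with probability at least $1-e^{-cd}$.

Next let $B$ be a maximal nonempty box with $p|B|\le1$. Adding one index to a side at most doubles $|B|$, so either $B$ is full or $p|B|\ge1/2$. Thus $\min\{1/2,m/(C'd)\}\le m_i\le C'$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, each of the independent events $N_i=0$ has probability at least $4^{-C'}$. On this event the $i$-th term equals $\beta^2m_i$. So $\Psi\ge c\beta^2\min\{m,d\}$ with probability at least $1-e^{-cd}$.

Together these give $\Psi\ge\frac c2\min\{\beta^2m,(\beta^2+\sigma^2)d\}$, and the claim follows from $R_r\ge\Psi/7$.
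\end{proof}

\end{document}
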